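# Mode Locking Makes Fully Asynchronous Push-Pull Exponentially Slow under Periodic Latency

Claude

*Autonomous unpublished manuscript*

**Abstract**—The asynchronous push-pull gradient algorithm (APPG) converges linearly under bounded delays, but its known guarantee deteriorates exponentially with the number of updates that fit into one delay. We ask when this deterioration really occurs. We study a benign setting: all nodes make $N$ updates per unit time, and all links share one smooth, periodic, order-preserving latency. The answer depends on the circle map that sends the departure time of a packet to its arrival time. If this map has a repelling periodic orbit, then on every strongly connected digraph and for every smooth problem, APPG with small stepsizes keeps returning to the vicinity of its initial point for exponentially many updates, unless its variables first grow exponentially large. On a fixed two-dimensional quadratic, the accumulated error is $e^{\Theta(N)}$ even with the best stepsizes. If the rotation number is irrational, the accumulated error can be made $e^{o(N)}$ on every Polyak-Łojasiewicz problem. For a sinusoidal ripple of arbitrarily small amplitude, the first case holds for an open dense set of mean latencies and the second for a set of positive measure.

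**Index Terms**—Fully asynchronous, distributed optimization, time-varying delay, mode locking, lower bound.

## I. Introduction

In distributed optimization, $n$ nodes exchange packets over a directed network in order to solve

$$\min_{x\in\mathbb R^m}\ f(x):=\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ has access only to $f_i$. The APPG of Zhang and You [1] does this without waiting and without iteration indices. Each packet carries a decision vector and a share of a gradient tracker. At an update, a node averages all decision vectors in its buffer and adds up all tracker shares.

The linear rate in [1] involves a constant that is exponentially small in the number of updates made during one delay. The authors expect it to be very conservative, since it must cover unbalanced graphs, unequal speeds and worst-case delays. Suppose that the nodes have equal speeds, that packets arrive in order, and that the latency varies smoothly and periodically, as it might under a periodic background load. *For which latency profiles is APPG really exponentially slow?*

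We show that the answer is governed by the map $F(s)=s+\tau(s)$, where $\tau(s)$ is the latency at time $s$. When $F$ is mode-locked, the tracker collects at one phase of the period, while all future decision vectors are copied from another phase. Gradient information then has almost no effect. When $F$ has an irrational rotation number, the two cannot be kept apart at an exponential scale. Both statements hold on every strongly connected digraph. For sinusoidal latency they settle all but countably many values of the mean latency.

Section II reviews related work. Section III gives the model, and Section IV states the results. Section V represents APPG by two random walks. Sections VI and VII prove the lower and upper bounds. Section VIII treats examples, and Section IX concludes.

## II. Related Work

APPG is an asynchronous version of the push-pull method [2], [3]. Its analysis, like that of ASY-SONATA [4], uses augmented graphs in the manner of [5] and gives constants exponential in the delay bound. The methods in [6] have delay-free stepsizes but converge to an approximate solution. For consensus with fixed delays, polynomial bounds are given in [7].

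Known slow examples vary the network. Equal-neighbor averaging can take time exponential in the number of nodes when degrees fluctuate [8], and stochastic push-pull can lose its linear speedup on periodically switching digraphs [9]. Here the digraph is arbitrary and fixed, and only the latency varies. We know of no earlier exponential lower bound for APPG.

The closest idea comes from physics. Otto, Müller and Radons [10] classified delay equations with periodic delay by the associated circle map. They showed that mode-locked and quasiperiodic delays give different Lyapunov spectra; see also [11]. The use of the circle map is theirs. The convergence bounds below, and the separation of tracker from decision vector that causes them, do not appear there. Our proofs borrow the Hairer–Mattingly form of Harris' theorem [12], the extraction of Bernoulli parts from a lattice distribution [13], weighted small-gain estimates [1], [14], and the potential $\sqrt{f-f^\star}$ used for path lengths in [15].

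**Notation:**

- $\|\cdot\|$ is the Euclidean norm, and $F^k$ is the $k$-th iterate of $F$.
- $\mathcal G=(\mathcal V,\mathcal E)$ is a digraph without self-loops. Its edges are called links.
- $d_i$ is one plus the number of links leaving node $i$.
- In proofs, $C$ denotes a constant independent of $N$ that may change from line to line.

## III. APPG under Periodic Latency

### A. Problem formulation

**Assumption 1.**

(a) $\mathcal G$ is strongly connected and $n\ge2$.

(b) Each $\nabla f_i$ is $\beta$-Lipschitz.

(c) The set $\mathcal X^\star$ of minimizers of $f$ is nonempty, and $2\alpha(f(x)-f^\star)\le\|\nabla f(x)\|^2$ for all $x$ and some $\alpha>0$.

**Assumption 2.** The latency $\tau:\mathbb R\to(0,\infty)$ is $C^2$ and $1$-periodic, and $\tau'>-1$.

Thus $F(s)=s+\tau(s)$ is increasing and $F(s+1)=F(s)+1$, so $F$ defines a circle diffeomorphism. Its *rotation number* is $\varrho(F)=\lim_k F^k(0)/k$. It equals $p/q$ exactly when $F^q(s)=s+p$ for some $s$ [16].

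All nodes update at the ticks $t=1,2,\dots$, and tick $t$ occurs at time $t/N$. A packet sent over a link at tick $t\ge0$ is used at tick

$$\lceil NF(t/N)\rceil.\tag{2}$$

This schedule satisfies the timing assumptions of [1], with $\Theta(N)$ updates per delay. We fix $\mathcal G$ and $\tau$ and let the processor speed $N$ grow.

### B. The algorithm

Call $e=(i,t)$ an *event*, and write $x(e)=x_i(t)$, $y(e)=y_i(t)$ and $d_e=d_i$. For $t\ge1$, the set $\mathcal P(e)$ of *parents* of $e$ consists of $(i,t-1)$ and the *link parents*, which are the events whose packets node $i$ uses at tick $t$. With stepsizes $\gamma_i>0$, APPG reads

$$\begin{aligned}
x(e)&=\frac1{|\mathcal P(e)|}\sum_{e'\in\mathcal P(e)}\tilde x(e'),\qquad \tilde x(e)=x(e)-\gamma_i\,y(e),\\
y(e)&=\sum_{e'\in\mathcal P(e)}\frac{y(e')}{d_{e'}}+\Delta(e),\qquad \Delta(e)=\nabla f_i(x_i(t))-\nabla f_i(x_i(t-1)).
\end{aligned}\tag{3}$$

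All nodes start from one point $x^\circ$. That is, $x(i,0)=\tilde x(i,0)=x^\circ$ and $y(i,0)=\Delta(i,0)=\nabla f_i(x^\circ)$. Put $\bar\gamma=\max_i\gamma_i$ and $G=\max_i\|\nabla f_i(x^\circ)\|$.

We measure performance by the *accumulated error*

$$\mathcal R_N=\inf_{x^\star\in\mathcal X^\star}\ \sum_{t\ge0}\max_i\|x_i(t)-x^\star\|.$$

A guarantee $\|x_i(t)-x^\star\|\le A\lambda^t$ gives $\mathcal R_N\le A/(1-\lambda)$. An exponential lower bound on $\mathcal R_N$ therefore forces $A$ or $1/(1-\lambda)$ to be exponential. We write $\mathcal R_N^\star$ for the infimum of $\mathcal R_N$ over all stepsize vectors.

### C. The idea

The following picture is not used in the proofs. A share of the tracker stays at a node for a few ticks and then leaves on a link. Its position in time therefore follows a forward orbit of $F$, and it drifts to an attracting phase. The ancestry of a decision vector follows a backward orbit, and it drifts to a repelling phase.

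A gradient step has a lasting effect only if it is taken at an event that both holds the tracker and is an ancestor of later decisions. To pass from one phase to the other, a share must stay at one node for $\Theta(N)$ ticks, and it loses at least half its weight at each tick.

## IV. Mode Locking and the Convergence of APPG

We call $F$ *locked* if there are $r_0\in(0,F(0))$ and positive integers $p,q$ with

$$F^q(r_0)=r_0+p,\qquad (F^q)'(r_0)>1.$$

Any hyperbolic repelling periodic orbit supplies such an $r_0$, unless the starting time $0$ lies on it. Put $r_k=F^k(r_0)$, $t_k=\lceil Nr_k\rceil$ and

$$M_k=\max_{i\in\mathcal V,\ 0\le t\le t_{k+1}}\big(\|x_i(t)-x^\circ\|+\|y_i(t)\|/\beta\big).$$

**Theorem 1.** *Let Assumptions 1(a), 1(b) and 2 hold, and let $F$ be locked. There are $c,C_0,\gamma_0>0$, depending only on $\mathcal G$, $F$ and $r_0$, with the following property. If $N\ge C_0$ and $\beta\bar\gamma\le\gamma_0$, then for all $i\in\mathcal V$, $k\ge0$ and $|t-t_k|\le N/C_0$,*

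$$\begin{aligned}
\|x_i(t)-x^\circ\|&\le C_0\,2^{|t-t_k|}\big(\bar\gamma G+(k+1)e^{-cN}M_k\big),\\
\|y_i(t)\|/\beta&\le C_0\,2^{|t-t_k|}\big(\bar\gamma G\,e^{-k/C_0}+e^{-cN}M_k\big).
\end{aligned}\tag{4}$$

*The same holds if (2) is relaxed so that each packet is used at an arbitrary tick within a fixed distance $J$ of $NF(t/N)$. The constants then also depend on $J$.*

The stepsize threshold does not depend on $N$. As long as $M_k\le e^{cN/2}$ and $k\le e^{cN/4}$, every node is back within $C_0\bar\gamma G+o(1)$ of $x^\circ$ at tick $t_k$. Once $k$ exceeds a constant multiple of $N$, its tracker is also exponentially small on $\Omega(N)$ consecutive ticks around $t_k$. The local stopping test of [1], which checks that $\|y_i\|$ is small, is then passed at a point next to the initial one.

The next statement needs no condition on $M_k$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $F$ be locked, and let $N\ge C_0$.*

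*(a) Put $\delta_0=\operatorname{dist}(x^\circ,\mathcal X^\star)$. If $\beta\bar\gamma\le\gamma_0$ and $4C_0\bar\gamma G\le\delta_0$, then*

$$\mathcal R_N\ge \frac{\delta_0\,e^{cN/2}}{\sqrt{48nC_0}}-\frac G\beta .$$

*(b) There is $\varepsilon_0>0$, independent of $N$, such that the identical local functions $f_i(u_1,u_2)=\frac12(\varepsilon_0u_1^2+u_2^2)$ with $x^\circ=(1,1)$ have $\mathcal R_N^\star=e^{\Theta(N)}$.*

Without locking, the exponential barrier disappears.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varrho(F)$ be irrational. There is a common stepsize, depending only on $\mathcal G,F,N,\alpha,\beta$, for which*

$$\|x_i(t)-x^\star\|\le e^{o(N)}\exp\big(-t\,e^{-o(N)}\big)\qquad\text{for all }i,t$$

*and some $x^\star\in\mathcal X^\star$. In particular, $\mathcal R_N^\star\le e^{o(N)}$.*

The two theorems combine into a dichotomy.

**Theorem 3.** *Fix a strongly connected $\mathcal G$ with $n\ge2$ and an amplitude $0<a<1/(2\pi)$. Let $\tau(s)=\omega+a\sin2\pi s$. For all but countably many $\omega>a$, one of the following holds.*

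*(i) $\varrho(F)$ is rational, and $\mathcal R_N^\star=e^{\Theta(N)}$ on some strongly convex quadratic problem that does not depend on $N$.*

*(ii) $\varrho(F)$ is irrational, and $\mathcal R_N^\star\le e^{o(N)}$ on every problem satisfying Assumption 1.*

*Case (i) holds on an open dense set of $\omega$. Case (ii) holds on a set of positive Lebesgue measure.*

## V. The Space-Time Graph

### A. Two random walks

Join every event to its parents. Under (2), an edge spans at most $D=\lceil N\max\tau\rceil$ ticks. Allowing all $t\in\mathbb Z$ gives the *extended graph*, which is invariant under the shift by $N$ ticks.

The *backward walk* moves to a uniformly chosen parent. The *forward walk* moves to one of the $d_e$ children, chosen uniformly. All transition probabilities exceed a constant $\underline a\in(0,1)$ independent of $N$.

Let $\Phi^A(e',e)$ be the probability that the backward walk from $e$ visits $e'$. Let $\Phi^B(e',e)$ be the probability that the forward walk from $e'$ visits $e$; this is also defined at negative ticks. Write $t,t'$ for the ticks of $e,e'$. With a common stepsize $\gamma$, unrolling (3) gives

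$$x(e)=x^\circ-\gamma\sum_{e':\,1\le t'<t}\Phi^A(e',e)\,y(e'),\qquad y(e)=\sum_{e':\,0\le t'\le t}\Phi^B(e',e)\,\Delta(e').\tag{5}$$

The second identity holds for any stepsizes.

For $b\ge D$ and $0<\theta\le1/2$, call the graph *$(b,\theta)$-mixing* if $\Phi^A(e',e)\ge\theta$ and $\Phi^B(e',e)\ge\theta$ whenever $t-t'\ge b$. By the Markov property it suffices to check $t-t'\in[b,b+D]$. It also suffices to work in the extended graph, because deleting parents at negative ticks only increases $\Phi^A$.

Any two events at least $nD$ ticks apart are joined by a path. Hence the graph is always mixing with

$$b=nD,\qquad\theta=e^{-O(N)}.\tag{6}$$

**Lemma 1.** *Let the graph be $(b,\theta)$-mixing, and put $H=2b/\theta$. There are functions $\pi,v$ with values in $[\theta,1]$ such that, for $0\le t'\le t$,*

$$|\Phi^A(e',e)-\pi(e')|\le2e^{-(t-t')/H},\qquad|\Phi^B(e',e)-v(e)|\le2e^{-(t-t')/H}.$$

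*Proof.* Fix $e'$. For $u\ge t'$, let $O(u)$ be the oscillation of $\Phi^A(e',\cdot)$ over events at ticks $\ge u$. Start a backward walk at a tick $\ge u+2b$, and stop it when it enters the ticks $[u,u+D)$. With probability at least $\theta$ it enters at $(1,u+D-1)$. Hence $O(u+2b)\le(1-\theta)O(u)$.

It follows that $\Phi^A(e',e)$ has a limit $\pi(e')\ge\theta$ as $t\to\infty$, and the first bound holds. The second follows in the same way, letting $t'\to-\infty$ in the extended graph. ∎

### B. From mixing to convergence

**Proposition 1.** *Let Assumption 1 hold, and let the graph be $(b,\theta)$-mixing. Take $\gamma=c_\ast\theta^2/H^2$, where $c_\ast>0$ is small in terms of $n,\alpha,\beta$. Then for some $x^\star\in\mathcal X^\star$,*

$$\|x_i(t)-x^\star\|\le CH\theta^{-2}\lambda^t,\qquad\lambda=1-\alpha\gamma\theta^2/4,$$

*where $C$ depends only on the problem and $x^\circ$. In particular, $\mathcal R_N\le CH^3\theta^{-6}$.*

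*Proof.* Let $z_0=x^\circ$ and $z_t=z_{t-1}-\gamma\sum_i\pi(i,t)y_i(t)$. Define

$$S_t=\sum_i\|y_i(t)\|,\qquad E_t=\max_i\|x_i(t)-z_{t-1}\|,\qquad g_t=\|\nabla f(z_{t-1})\|,$$

$$\xi_t=\sum_i\|y_i(t)-v(i,t)\nabla f(z_{t-1})\|.$$

For a sequence $p_t$ and a finite horizon $T$, write $\langle p\rangle=\sum_{t=1}^T\lambda^{-t}p_t$. Constants multiplying such sums will depend only on $n,\alpha,\beta$. Since $1-\lambda\le1/(4H)$, we have $\sum_{u\ge0}\lambda^{-u}e^{-u/H}\le CH$.

By (5) and Lemma 1, $\langle E\rangle\le C\gamma H\langle S\rangle$. Also $\Delta(i,1)=0$, and $\|\Delta(i,t)\|\le\beta(E_t+E_{t-1}+\gamma S_{t-1})$ for $t\ge2$. The sum of all $\Delta(e')$ with $t'\le t$ is $\sum_j\nabla f_j(x_j(t))$, which is within $n\beta E_t$ of $\nabla f(z_{t-1})$. The second identity in (5) therefore gives

$$\langle\xi\rangle\le CH+C\gamma H^2\langle S\rangle .$$

Moreover $\langle S\rangle\le n\langle g\rangle+\langle\xi\rangle$. For small $c_\ast$ we obtain

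$$\langle\xi\rangle\le CH+C\gamma H^2\langle g\rangle.\tag{7}$$

The point $z_t$ is within $\gamma\xi_t$ of a gradient step from $z_{t-1}$ with stepsize $\gamma\sum_i\pi(i,t)v(i,t)\in[\gamma\theta^2,\gamma n]$. Put $\psi=\sqrt{f-f^\star}$. This function is Lipschitz, because $\|\nabla f\|^2\le2n\beta(f-f^\star)$.

For $\eta\le1/(n\beta)$, the descent lemma and Assumption 1(c) give

$$\psi(z-\eta\nabla f(z))\le\psi(z)-\tfrac{\sqrt{2\alpha}}4\,\eta\|\nabla f(z)\|.$$

Apply $g_t\ge\sqrt{2\alpha}\,\psi(z_{t-1})$ to half of the decrease. Then

$$\psi(z_t)\le\lambda\psi(z_{t-1})-\tfrac{\sqrt{2\alpha}}8\,\gamma\theta^2g_t+C\gamma\xi_t .$$

Multiplying by $\lambda^{-t}$ and summing yields $\gamma\theta^2\langle g\rangle\le C+C\gamma\langle\xi\rangle$. Together with (7) and the choice of $\gamma$, this bounds $\langle g\rangle$ and $\langle S\rangle$ by $C/(\gamma\theta^2)$, uniformly in $T$.

Hence $z_t$ converges to some $x^\star$, with $\|z_{t-1}-x^\star\|\le C\theta^{-2}\lambda^t$ and $E_t\le CH\theta^{-2}\lambda^t$. Since $g_t\to0$, Assumption 1(c) gives $x^\star\in\mathcal X^\star$. ∎

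By (6), $\mathcal R_N^\star\le e^{O(N)}$ for every latency profile.

## VI. Proof of Theorem 1

### A. Outline of the proof

We restrict APPG to a tube of events around the repelling orbit. Inside the tube, trackers escape and decision vectors agree at rates independent of $N$. The rest of the run enters only through an exponentially small term.

Dividing $f_i$ by $\beta$ and multiplying $\gamma_i$ by $\beta$ leaves the decision vectors unchanged. We therefore assume $\beta=1$ and $\bar\gamma\le1/4$. We treat the relaxed schedule, which contains (2) for $J=1$, and take $N$ large.

*Windows.* Let $\Lambda=((F^q)'(r_0))^{1/q}>1$. Choose a $q$-periodic sequence $w_l\in(0,1]$ with $w_lF'(r_{l-1})=\Lambda w_{l-1}$, and fix $\kappa\in(1/\Lambda,1)$. For small $\delta>0$, the intervals $I_l=\{s:w_l|s-r_l|\le\delta\}$ have the following properties:

- $I_0\subset(0,F(0))$, and $I_l\subset(F(0),r_{l+1})$ for $l\ge1$.
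- $w_{l-1}|F^{-1}(s)-r_{l-1}|\le\kappa w_l|s-r_l|$ for $s\in I_l$ and $l\ge1$.

*Layers.* Split $\mathcal V$ into its cyclic classes $\mathcal C_l$, indexed modulo the period of $\mathcal G$, so that links go from $\mathcal C_{l-1}$ to $\mathcal C_l$. Any class may be chosen as $\mathcal C_0$. For all large $L$, every node of $\mathcal C_l$ is joined to every node of $\mathcal C_{l+L}$ by a walk of exactly $L$ links.

Define

$$\mathcal W_l=\{(i,t):i\in\mathcal C_l,\ t/N\in I_l\},\qquad |e|=w_l|t-Nr_l|\quad(e\in\mathcal W_l).$$

The quantity $|e|$ changes by at most one per tick. For $l\ge1$, every link parent $e'$ of $e\in\mathcal W_l$ satisfies

$$|e'|\le\kappa|e|+C,\qquad\text{and hence } e'\in\mathcal W_{l-1}.\tag{8}$$

Each event has at most $C$ parents. There is also an integer $K$, independent of $N$, such that any $K$ consecutive ticks in a window $I_l$ with $l\ge1$ contain an arrival on each link.

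*Norms.* Put $\sigma=(\ln2)/(4K)$ and $V(e)=\exp(\sigma|e|)$. Fix $o_l\in\mathcal W_l$ with $|o_l|\le1$. For a vector-valued function $\varphi$ on $\mathcal W_l$, define

$$\|\varphi\|_V=\max_e\frac{\|\varphi(e)\|}{V(e)},\qquad[\varphi]_V=\|\varphi-\varphi(o_l)\|_V .$$

Let $X_l,Y_l$ be the restrictions of $x,y$ to $\mathcal W_l$. Fix $k$, and put $c=\sigma\delta$ and $\mu=e^{-cN}M_k$. The theorem rests on three lemmas, proved in the following subsections.

**Lemma 2.** *There are stochastic matrices $P_l$ and nonnegative matrices $Q_l$, with $P_lV\le CV^\kappa$ and $Q_lV\le CV^\kappa$, such that for $1\le l\le k$,*

$$X_l=P_lX_{l-1}+u_l,\qquad Y_l=Q_lY_{l-1}+u_l',$$

$$\|u_l\|_V\le C\bar\gamma(\|Y_{l-1}\|_V+\|Y_l\|_V)+C\mu,\qquad\|u_l'\|_V\le C[X_l]_V+C\mu.$$

**Lemma 3.** *There is $\zeta<1$, independent of $N$, such that $\|Q_l\cdots Q_{j+1}\varphi\|_V\le C\zeta^{l-j}\|\varphi\|_V$.*

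**Lemma 4.** *There is $\zeta<1$, independent of $N$, such that $[P_l\cdots P_{j+1}\varphi]_V\le C\zeta^{l-j}[\varphi]_V$.*

*Proof of Theorem 1.* No link packet arrives before the end of $I_0$. Until then,

$$\|y_i(t)\|\le(\tfrac12+\bar\gamma)\|y_i(t-1)\|.$$

Thus $\|y_i(t)\|\le(3/4)^tG$ and $\|x_i(t)-x^\circ\|\le4\bar\gamma G$. Tick $0$ lies outside $I_0$, so $|e|+t\ge\delta N$ on $\mathcal W_0$. Since $e^\sigma\le4/3$ and $M_k\ge G$, it follows that

$$\|Y_0\|_V\le\mu,\qquad[X_0]_V\le8\bar\gamma G.$$

Take a common $\zeta$ in Lemmas 3 and 4. With Lemma 2, they give for $l\le k$

$$[X_l]_V\le C\zeta^l\bar\gamma G+C\bar\gamma\sum_{j\le l}\zeta^{l-j}\|Y_j\|_V+C\mu,$$

$$\|Y_l\|_V\le C\sum_{j\le l}\zeta^{l-j}[X_j]_V+C\mu.$$

Put $\epsilon_l=\bar\gamma G\big(\frac{1+\zeta}2\big)^l+\mu$, so that $\sum_{j\le l}\zeta^{l-j}\epsilon_j\le C\epsilon_l$. The case $G=0$ is trivial, so assume $\epsilon_l>0$. Let $X^\ast$ and $Y^\ast$ be the maxima of $[X_l]_V/\epsilon_l$ and $\|Y_l\|_V/\epsilon_l$ over $l\le k$. Then

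$$X^\ast\le C+C\bar\gamma Y^\ast,\qquad Y^\ast\le C+CX^\ast.$$

Both are bounded by a constant once $\bar\gamma\le\gamma_0$, for a suitable $\gamma_0$ independent of $N$.

Since $P_l$ is stochastic,

$$\|x(o_l)-x(o_{l-1})\|\le C[X_{l-1}]_V+C\|u_l\|_V\le C\epsilon_l .$$

Summing over $l$ gives $\|X_k-x^\circ\|_V\le C(\bar\gamma G+(k+1)\mu)$. We also have $\|Y_k\|_V\le C\epsilon_k$ and $V(i,t)\le C2^{|t-t_k|}$. This proves (4) for $i\in\mathcal C_k$. Varying $\mathcal C_0$ covers all nodes. ∎

### B. Proof of Lemma 2

Let $e=(i,t)\in\mathcal W_l$. Let $j_e\ge1$ be the number of ticks back to the last tick before the window. Let $\omega_j$ be the probability that the first $j$ backward steps from $e$ stay at node $i$. Each tick with an arrival contributes a factor at most $1/2$, so

$$\omega_j\le2e^{-4\sigma j},\qquad d_i^{-j}\le e^{-4\sigma j}\qquad(j\le j_e).\tag{9}$$

Also $V(i,t-j)\le e^{\sigma j}V(e)$. Since $|e|+j_e\ge\delta N$, we have

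$$e^{-\sigma j_e}M_k\le\mu V(e).\tag{10}$$

Let $P_l(e,\cdot)$ be the law of the event reached by the first link step of the backward walk. If the walk leaves the window without a link step, which has probability $\omega_{j_e}$, send it to $o_{l-1}$ instead. By (8), this is a distribution on $\mathcal W_{l-1}$.

Unrolling (3) at node $i$ shows that $u_l(e)$ is the sum of three terms:

- the gradient steps of the link parents, of norm at most $\bar\gamma\,(P_lV)(e)\,\|Y_{l-1}\|_V$;
- the gradient steps of node $i$, equal to $-\gamma_i\sum_{j=1}^{j_e}\omega_j\,y_i(t-j)$;
- the boundary term $\omega_{j_e}\big(x_i(t-j_e)-x(o_{l-1})\big)$.

Next, put $Q_l(e,e')=d_{e'}^{-1}d_i^{-j}$ if $e'$ is a link parent of $(i,t-j)$ with $0\le j<j_e$, and zero otherwise. Then

$$u_l'(e)=\sum_{j<j_e}d_i^{-j}\Delta(i,t-j)+d_i^{-j_e}y_i(t-j_e).$$

For $j<j_e-1$ we have $\|\Delta(i,t-j)\|\le Ce^{\sigma j}V(e)[X_l]_V$. For $j=j_e-1$ we have $\|\Delta(i,t-j)\|\le2M_k$.

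By (8) and (9), both $(P_lV)(e)$ and $(Q_lV)(e)$ are at most

$$C\sum_{j\ge0}e^{-4\sigma j}e^{\sigma\kappa(|e|+j)}\le CV(e)^\kappa.$$

The bounds on $u_l$ and $u_l'$ now follow from (9) and (10). ∎

### C. Proof of Lemma 3

Rescale $Q_l$ to

$$\widehat Q_l(e,e')=\frac{1-1/d_e}{1-1/d_{e'}}\,Q_l(e,e').$$

This is the transition probability of the following move from $e'$. Choose an outgoing link uniformly. Then wait $j\ge0$ ticks at the receiver $i$, with probability $(1-1/d_i)d_i^{-j}$. The move is killed if it arrives or ends outside the window.

By (8), a surviving move ends at an event $e$ with $|e|\ge|e'|/\kappa-C-j$. Hence

$$\sum_e\widehat Q_l(e,e')/V(e)\le CV(e')^{-1/\kappa}.$$

Put $U(e)=\min\{1,e^{\sigma R}/V(e)\}$. For a large constant $R$, the last bound gives

$$\sum_eU(e)\widehat Q_l(e,e')\le\tfrac12U(e')\qquad\text{if }|e'|\ge R.$$

If $|e'|<R$, the packet arrives within a bounded number of ticks of $t_l$. There is then a constant $j_0$ such that every wait of at least $j_0$ ticks is killed or ends where $U\le1/2$. Such a wait has probability at least $n^{-j_0}$. The same sum is therefore at most $1-n^{-j_0}/2$, while $U(e')=1$.

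Thus $\widehat Q_l$ contracts the norm $\sum_eU(e)\|\varphi(e)\|$ by the factor $\zeta=1-n^{-j_0}/2$. The rescaling factors $1-1/d_e$ lie in $[1/2,1]$ and cancel in products. Also $U$ is comparable to $1/V$. Products of the $Q_l$ therefore decay geometrically in the norm

$$\|\varphi\|_{1,V}=\sum_e\|\varphi(e)\|/V(e).$$

Finally, $\|\varphi\|_V\le\|\varphi\|_{1,V}$, and

$$\|Q_{j+1}\varphi\|_{1,V}\le C\|\varphi\|_V\sum_eV(e)^{\kappa-1}\le C\|\varphi\|_V.$$

Applying the last inequality to the first factor of the product proves the lemma. ∎

### D. Proof of Lemma 4

We follow the argument of [12]. Since $P_lV\le CV^\kappa$, there is $C_1\ge1$ such that every nonempty product $\bar P$ of consecutive $P_l$ satisfies $\bar PV\le V/2+C_1$.

Fix $L$ so that walks of exactly $L-1$ links join all nodes of $\mathcal C_{l-L+1}$ to all nodes of $\mathcal C_l$. Let $\bar P=P_l\cdots P_{l-L+1}$. We claim that any two rows of $\bar P$ indexed by events with $V\le8C_1$ have common mass at least a constant $c_1\in(0,1)$.

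To see this, fix $i_0\in\mathcal C_{l-L+1}$. From either event, the backward walk can follow $L-1$ prescribed links to $i_0$, waiting fewer than $K$ ticks before each. This has probability bounded below. By (8), it ends at an event with $|\cdot|\le C$. The two end events are at the same node and a bounded number of ticks apart. From the later one, the walk can wait until the earlier one. The row of $P_{l-L+1}$ at the later event thus dominates a constant multiple of the row at the earlier event. This proves the claim.

Put $\nu=c_1/(2C_1)$ and

$$[\varphi]_\nu=\max_{e,\hat e}\frac{\|\varphi(e)-\varphi(\hat e)\|}{2+\nu V(e)+\nu V(\hat e)}.$$

This seminorm is equivalent to $[\cdot]_V$, uniformly in $N$. Write $Z=V(e)+V(\hat e)$. If rows $e$ and $\hat e$ have common mass $c'$, then coupling them gives

$$\|\bar P\varphi(e)-\bar P\varphi(\hat e)\|\le[\varphi]_\nu\big(2-2c'+\nu Z/2+2\nu C_1\big).$$

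If $Z\ge8C_1$, the bracket is at most

$$2+\tfrac34\nu Z\le\frac{2+6\nu C_1}{2+8\nu C_1}\,(2+\nu Z).$$

If $Z<8C_1$, then $c'\ge c_1$, and the bracket is at most $(1-c_1/2)(2+\nu Z)$.

Every block of $L$ factors therefore contracts $[\cdot]_\nu$ by a constant less than one. A single factor has bounded norm, so the lemma follows. ∎

### E. Proof of Corollary 1

(a) Assume $\delta_0>0$. Fix $x^\star\in\mathcal X^\star$, and suppose that $R=\sum_t\max_i\|x_i(t)-x^\star\|$ is finite. Then $R\ge\delta_0$ and $\|x_i(t)-x^\circ\|\le2R$. By (5), $\|y_i(t)\|\le nG+2n\beta R$. Hence $M_k\le M:=4n(R+G/\beta)$ for all $k$.

By (4), $\|x_i(t_k)-x^\star\|\ge\delta_0/2$ whenever $k+1\le\delta_0e^{cN}/(4C_0M)$. Thus

$$R\ge\frac{\delta_0}2\Big(\frac{\delta_0e^{cN}}{4C_0M}-1\Big).$$

Using $R\ge\delta_0$, we get $48nC_0(R+G/\beta)^2\ge\delta_0^2e^{cN}$, which is the claim.

(b) The two coordinates evolve independently. Take $\varepsilon_0=\min\{\gamma_0/4,\,1/(16C_0)\}$. If $\bar\gamma\le4$, part (a) applies to the first coordinate with $\beta=G=\varepsilon_0$ and $\delta_0=1$.

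If $\gamma_i>4$ for some $i$, consider the second coordinate of that node before the first arrival. It has $y_i(1)=1/d_i$, and for $t\ge2$,

$$y_i(t)=(1/d_i-\gamma_i)\,y_i(t-1).$$

So $|x_i(t)-x_i(t-1)|\ge3^{t-2}/n$ for $\Theta(N)$ ticks.

In both cases $\mathcal R_N\ge e^{\Omega(N)}$, uniformly over the stepsizes. The upper bound follows from (6) and Proposition 1. ∎

## VII. Proof of Theorem 2

### A. Outline of the proof

We work in the extended graph. A *shift* of an event is its translate by a multiple of $N$ ticks. The first lemma uses irrationality to connect any two phases cheaply. The second turns this into control of the actual arrival tick.

**Lemma 5.** *For each $\epsilon\in(0,1)$ there are an integer $L$ and coprime positive integers $k_1,k_2\le L$ such that the following holds for large $N$. Every event is joined to some shift of every event. Also, $(1,0)$ is joined to $(1,k_1N)$ and to $(1,k_2N)$. Each of these paths spans at most $LN$ ticks and has at most $\epsilon N+L$ edges.*

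**Lemma 6.** *Put $\chi=\underline a^{\,\epsilon N+L}$. For large $N$, the graph is $(b,\theta)$-mixing with $b\le\chi^{-9}$ and $\theta=\chi^{11}$.*

*Proof of Theorem 2.* The constant $\underline a$ does not depend on $\epsilon$. Letting $\epsilon$ tend to zero slowly with $N$, Lemma 6 gives $b\le e^{o(N)}$ and $1/\theta\le e^{o(N)}$. Now apply Proposition 1. ∎

### B. Proof of Lemma 5

Denjoy's theorem [16] states that a $C^2$ circle diffeomorphism with irrational rotation number is topologically conjugate to a rotation. So there is an increasing homeomorphism $h$ of $\mathbb R$ with

$$h(s+1)=h(s)+1,\qquad h\circ F=h+\varrho(F).$$

Fix a closed walk of $g$ links through node $1$. For every $s$, every $\ell$ and every integer $k\ge1$, the sequence $(F^{\ell+jg}(s))_{j\ge1}$ is dense modulo $k$.

Any two nodes are joined, through node $1$, by walks of $\ell+jg$ links for all $j\ge1$ and some $\ell\le2n$. By compactness there is $j_0$ such that, for all $s,s'$ and $\ell\le2n$, some $1\le j\le j_0$ satisfies

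$$F^{\ell+jg}(s)\in s'-(\epsilon/3,\,2\epsilon/3)+\mathbb Z.$$

Start at tick $Ns$ and follow the corresponding links without waiting. The path ends at tick $NF^{\ell+jg}(s)+O(1)$, where the rounding error is bounded independently of $N$. Waiting at most $\epsilon N$ ticks then reaches a shift of tick $Ns'$. This proves the first assertion.

Taking $s=s'=0$ and $\ell=0$ defines $k_1$. By density modulo $k_1$, some $F^{jg}(0)$ lies in $k_2-(\epsilon/3,2\epsilon/3)$ with $k_2\equiv1\pmod{k_1}$. The same construction gives the path to $(1,k_2N)$. Take $L$ large enough for all these paths. ∎

### C. Proof of Lemma 6

The argument is the same for both walks, so we describe the forward one. Constants may depend on $L$. Each path in Lemma 5 is followed with probability at least $\chi$, and $\chi\to0$ as $N\to\infty$.

Call the events $(1,kN)$ *marks*. Let $u_k$ be the probability that the walk from a mark visits the mark $k$ periods later. We first show that

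$$u_k\ge\frac1{Ck}\qquad\text{for }k\ge\chi^{-8}.\tag{11}$$

*Stages.* Divide the walk into stages that begin and end at marks. At the start of a stage, draw $\ell$ uniformly from the list $(k_1,2k_1,k_2,2k_2)$. End the stage at the first visited mark at least $\ell$ periods later. The stage lengths $Z_1,Z_2,\dots$, measured in periods, are independent and identically distributed.

From any event, the walk hits a mark within $LN$ ticks with probability at least $\chi$. Hence

$$\Pr\{Z_1>C(j+1)\}\le(1-\chi)^j.\tag{12}$$

Each of the four entries of the list contributes mass at least $\chi^2/4$ to the law of $Z_1$. We may therefore generate the lengths as follows. For $\iota=1,2$, a stage has *type $\iota$* with probability $\chi^2/2$, and its length is then $k_\iota$ or $2k_\iota$ according to a fair coin. Otherwise it has type $0$ and is drawn from the remaining law.

*Conditioning.* Condition on the types and on the lengths of the type-$0$ stages. Let $\bar Z_j$ be the conditional mean of $Z_j$. Let $j^\ast\le k$ be the first index with $\sum_{j\le j^\ast}\bar Z_j\ge k$.

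Since $\chi\ge k^{-1/8}$, the bound (12) and Chebyshev's inequality show that, for large $N$, the following both hold with probability at least $1/2$:

- $\bar Z_j\le k^{1/4}$ for all $j\le k$.
- Each of the types $1$ and $2$ occurs at least $k^{1/2}/4$ times among the first $\lceil k^{3/4}\rceil$ stages.

In that case $j^\ast\ge k^{3/4}$, and $\sum_{j\le j^\ast}\bar Z_j$ exceeds $k$ by at most $k^{1/4}$. The numbers $n_1,n_2$ of stages of types $1,2$ up to $j^\ast$ lie in $[k^{1/2}/4,\,k]$. Moreover,

$$\sum_{j\le j^\ast}Z_j=\sum_{j\le j^\ast}\bar Z_j+k_1(B_1-n_1/2)+k_2(B_2-n_2/2),$$

where $B_1,B_2$ are independent binomial variables with parameters $(n_\iota,1/2)$.

The left side is an integer and $\gcd(k_1,k_2)=1$. By Bézout's identity, it equals $k$ for some integer values of $B_1,B_2$ with

$$|B_\iota-n_\iota/2|\le Ck^{1/4}\le2C\sqrt{n_\iota}.$$

By Stirling's formula, these values occur with probability at least $1/(C\sqrt{n_1n_2})\ge1/(Ck)$. This proves (11).

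*Mixing.* Take $b=N(\lceil\chi^{-8}\rceil+2L)$, and let $t-t'\in[b,b+D]$. Lemma 5 joins $e'$ to a mark and joins a mark to $e$. The two marks are between $\chi^{-8}$ and $2\chi^{-8}$ periods apart. By the Markov property and (11),

$$\Phi^B(e',e)\ge\chi\cdot\frac{\chi^8}{C}\cdot\chi\ge\chi^{11}.$$

Also $b\le\chi^{-9}$ for large $N$. Following the same paths in reverse gives the bound for $\Phi^A$. ∎

## VIII. Examples

### A. Sinusoidal latency

*Proof of Theorem 3.* Let $F_\omega(s)=s+\omega+a\sin2\pi s$, and fix a positive fraction $p/q$ in lowest terms. Since $\partial_\omega F_\omega^q\ge1$, the equation $F_\omega^q(s)=s+p$ defines a real-analytic periodic function $\omega=\Omega(s)$. The rotation number equals $p/q$ exactly on the range of $\Omega$.

The function $\Omega$ is not constant. Otherwise an iterate of the entire function $F_\omega$ would be a translation. Then $F_\omega$ would be injective on $\mathbb C$, and hence affine. So the range of $\Omega$ is an interval of positive length, and $\Omega$ has finitely many critical values.

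Discard these values and $\Omega(0)$. For every remaining $\omega$ in the range, the periodic function $F_\omega^q(s)-s-p$ has only simple zeros, so one of them has positive slope. Its orbit avoids $0$, and therefore $F_\omega$ is locked. Corollary 1(b) gives case (i). Only countably many values of $\omega$ are discarded in total. Theorem 2 gives case (ii).

The rotation number is continuous and nondecreasing in $\omega$, and it is strictly increasing where it is irrational [16]. Every open interval therefore meets one of the ranges above. So the locked parameters just found form an open dense set.

Finally, Herman [17] proved that in a $C^1$ one-parameter family of $C^3$ circle diffeomorphisms with nonconstant rotation number, the rotation number is irrational on a set of positive measure. ∎

### B. A vanishing ripple

Let $\tau(s)=1-a\sin2\pi s$ with $0<a\le1/10$, under schedule (2). Then $r_k=k+1/2$, and $F'\ge1+\pi a$ within distance $1/6$ of each $r_k$. In Section VI we may take $w_l=1$, $\delta=1/6$ and $K=2$, with $\kappa$ close to one.

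Theorem 1 thus holds with $c=(\ln2)/48$ for every such $a$. The constants $C_0$ and $\gamma_0$ depend on $a$, but the exponent does not vanish with the ripple.

### C. Reweighting the buffers

The slowdown comes from the weights in (3). Suppose instead that each received packet has weight $1/N$ in the average, and that each outgoing packet carries a fraction $1/N$ of the tracker. The node keeps the remaining weight, which is at least $1-C/N$. Lemma 1 and Proposition 1 apply unchanged to the corresponding walks.

Take $b=2nD$ and two events between $b$ and $b+D$ ticks apart. Join their nodes by $\ell<n$ links, and allow any wait of fewer than $D$ ticks before each link. This gives $D^\ell$ paths, each of weight at least $N^{-\ell}(1-C/N)^{b+D}$. Hence $\theta$ is bounded below independently of $N$, and $\mathcal R_N^\star=O(N^3)$ for every latency satisfying Assumption 2. This modification requires knowledge of $N$, and we do not claim that the power is optimal.

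## IX. Conclusion

The exponential dependence on the delay in the guarantee for APPG is real on every strongly connected digraph, even with equal speeds, identical objectives and an arbitrarily small smooth ripple in the latency. It occurs when the departure-to-arrival map is locked, and it is absent when that map has an irrational rotation number.

Three points remain open. The constants in the upper and lower exponents do not match. Rational rotation numbers without a hyperbolic repelling orbit are not covered. We also do not know whether the bound $e^{o(N)}$ can be made polynomial for Diophantine rotation numbers.
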